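\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\Tr}{tr}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\gap}{gap}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\|#1\|}

\title{\LARGE\bf Safe Linear-Quadratic Dual Control with Linear Policies:\\ A Logarithmic Capacity Law}
\author{Claude}
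\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learning scheme for linear-quadratic regulation is bounded-cost safe if every policy it deploys has finite average cost. Lu and Mo obtained safety together with almost sure optimality by means of a nonlinear, state-triggered switch. This paper determines how far one can get with linear policies instead, allowing time variation, randomization and unbounded memory. We consider fully observed plants with nondegenerate Gaussian noise, whose matrices have norm at most $r$ and whose open-loop poles lie in a compact subset $\Lambda$ of the open unit disc. At a plant with nonzero optimal gain, and for all large $r$, the least suboptimality gap of a safe linear policy is of order $\log r/\log(r/\capa\Lambda)$, where $\capa$ is logarithmic capacity. The constants depend only on the control problem at that plant and on a stability margin for $\Lambda$. When the capacity is positive, no safe scheme with linear policies converges to the optimal cost at that plant. When it is zero, we construct one that converges almost surely, at rate $\O(k^{-1/2}\log^2k)$ if $\Lambda$ is finite. We also show that, within any compact set of plants strictly destabilized by the optimal gain, a linear policy with small gap $\varepsilon$ has finite cost on volume at most $\e^{-c/\varepsilon}$, and has cost at least $\e^{c/\varepsilon}$ everywhere. Both exponents are sharp up to constants.
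\end{abstract}

\section{Introduction}

A gain learned from noisy data can destabilize the plant that produced the data. Lu and Mo~\cite{lumo21} therefore call a learning scheme for Linear-Quadratic Regulation (LQR) \emph{bounded-cost safe} if none of its policies has infinite average cost. For open-loop stable plants they give a safe scheme whose suboptimality gap at step $k$ is almost surely $\O(k^{-1/2+\epsilon})$. Its policies are nonlinear: they watch the state, and suspend the feedback for a while when the state is large.

The case for this switch, made in~\cite{lumo21,lumo22,lumo23}, is that learned linear feedback always fails with positive probability. For a static gain the reason is clear. Linear control offers much more than static gains, however. A periodic linear controller can stabilize any finite family of discrete-time plants, under mild conditions~\cite{kpt}. In continuous time, one such controller can even be nearly LQR-optimal on a whole compact family~\cite{miller06}. One might thus hope to trigger the fallback by a clock or a coin, and keep a closed loop that obeys superposition. This leads to the question studied here:

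\begin{quote}
\begin{center}
Can linear policies be both safe and asymptotically optimal, and if not, how much must they lose?
\end{center}
\end{quote}

The answer depends on how well the open-loop poles are known, and the right measure of this knowledge is logarithmic capacity. Throughout, the state is fully observed and the noise is Gaussian and nondegenerate. Our contributions are the following.
\begin{enumerate}
\item Consider all plants with poles in $\Lambda$ and matrices of norm at most $r$. At a plant with nonzero optimal gain, and for large $r$, the least gap of a linear policy that is safe on this class is within constant factors of $\log r/\log(r/\capa\Lambda)$. The constants are uniform over $r$, and over all $\Lambda$ with a given stability margin.
\item A linear policy with small gap $\varepsilon$ is hardly more robust than the optimal static gain. In a compact set of plants that this gain strictly destabilizes, it keeps the cost finite on volume at most $\e^{-c/\varepsilon}$, and it never costs less than $\e^{c/\varepsilon}$. An explicit policy matches both exponents up to constants.
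\item In the setting of~\cite{lumo21}, every safe learning scheme with linear policies has a gap bounded away from zero whenever the optimal gain is nonzero. On the other hand, if a norm bound is known and the poles are known to lie in a finite set, then the rates of~\cite{lumo21} are attained without any state-triggered switch. Convergence remains possible for every pole set of capacity zero.
\end{enumerate}

Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:algorithm} describes the policy behind the upper bounds. Section~\ref{sec:results} states the theorems, and Section~\ref{sec:examples} gives examples. Section~\ref{sec:related} discusses earlier work, Section~\ref{sec:conclusion} concludes, and the appendix contains the proofs.

\section{Problem Formulation}\label{sec:problem}

A plant is a real pair $\theta=(A,B)$, with dynamics
\[
x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_k\in\R^n,\quad u_k\in\R^p .
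\]
The vectors $x_0\sim\mathcal N(0,X_0)$ and $w_k\sim\mathcal N(0,W)$ are mutually independent. The matrices $X_0,W\succ0$ and the weights $Q,R\succ0$ are fixed, and all constants may depend on them. A plant is \emph{stable} if its spectral radius satisfies $\rho(A)<1$. The cost of a policy $\pi$ is
\[
J^\pi(\theta)=\limsup_{N\to\infty}\frac1N\,\E\sum_{k=0}^{N-1}\big(x_k^\top Qx_k+u_k^\top Ru_k\big).
\]
For a stable plant, the optimal cost is $J^*(\theta)=\Tr(WP)$, where $P$ is the stabilizing solution of the Riccati equation. It is attained by the gain $K^*(\theta)=-(R+B^\top PB)^{-1}B^\top PA$, which is a smooth function of $\theta$.

Performance is measured at a stable plant $\theta_0=(A_0,B_0)$, which plays the role of the true plant. We write
\[
K^*=K^*(\theta_0),\qquad L_0=A_0+B_0K^*,\qquad \gap(\pi)=J^\pi(\theta_0)-J^*(\theta_0).
\]

\begin{definition}
A policy is \emph{linear} if
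\begin{equation}\label{eq:linear}
u_k=f_k+\sum_{j=0}^kF_{kj}x_j ,
\end{equation}
where the array $(f,F)$ may be random, is independent of $x_0,w_0,w_1,\dots$, and has the same law on every plant.
\end{definition}

This class contains dynamic controllers of any order, arbitrary gain schedules, additive exploration noise, and fallbacks triggered by a clock or a coin.

\begin{definition}
A policy is \emph{safe} on a set $\Theta$ of plants if $J^\pi(\theta)<\infty$ for all $\theta\in\Theta$. The \emph{price of linear safety} is
\[
\mathcal P(\Theta)=\inf\{\gap(\pi):\ \pi\text{ is linear and safe on }\Theta\}.
\]
\end{definition}

The policy in this infimum may be designed with full knowledge of $\theta_0$. A \emph{learning scheme} does not know $\theta_0$. At each step $k$ it names the policy $\pi_k$ in force, as a measurable function of $x_0,\dots,x_k$ and private randomness. Following~\cite{lumo21}, it is \emph{bounded-cost safe} on $\Theta$ if, when run on any $\theta\in\Theta$, it has $J^{\pi_k}(\theta)<\infty$ for all $k$ and all realizations. If this holds only with probability one, we call it \emph{almost surely safe}.

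Fix $\bar\rho\in(0,1)$. A \emph{pole set} is a nonempty compact set $\Lambda\subset\{z\in\C:|z|\le\bar\rho\}$ that is symmetric about the real axis, and is real if $n=1$. For $r\ge1$, define the compact class
\[
\Theta(\Lambda,r)=\{(A,B):\ \spec A\subset\Lambda,\ \norm A\le r,\ \norm B\le r\}.
\]
The \emph{logarithmic capacity} of $\Lambda$ is
\[
\capa\Lambda=\lim_{m\to\infty}\ \inf_{q}\ \max_{z\in\Lambda}|q(z)|^{1/m}\in[0,\bar\rho],
\]
where $q$ ranges over monic polynomials of degree $m$~\cite{ransford}.

\section{Algorithm}\label{sec:algorithm}

\subsection{A clocked linear policy}

Put $\eta=(1-\bar\rho)/2$ and $\rho_1=1-\eta$, and let $\tau$ be the least integer with $\rho_1^\tau\le\eta/4$. A \emph{filter} is a real monic polynomial $q$ of degree $m\ge1$ with all zeros in $\{|z|\le\bar\rho\}$. Division with remainder gives
\begin{equation}\label{eq:division}
z^k=g_k(z)q(z)+a_k(z),\qquad a_k(z)=\sum_{i=0}^{m-1}a_{ki}z^i .
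\end{equation}

\begin{algorithm}[ht]
\caption{Clocked policy $\pi(K,q,N,\sigma)$}\label{alg:policy}
\begin{algorithmic}[1]
\Require Gain $K$, filter $q$ of degree $m$, period $N\ge2t$ where $t=\tau m$, exploration level $\sigma\in[0,1]$
\For{each block of $N$ steps, with $k=0,\dots,N-1$ counted from the start of the block}
\State Draw $\zeta_k\sim\mathcal N(0,I_p)$
\If{$k<t$} $u_k\gets\sigma\zeta_k$
\Else{} $u_k\gets K\big(x_k-\sum_{i<m}a_{ki}x_i\big)+\sigma\zeta_k$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The first $t$ steps of Algorithm~\ref{alg:policy} are the non-action period of~\cite{lumo21}, now started by a clock. A short pause cannot by itself undo the growth that a wrong gain causes during a long block. The policy therefore uses the pause to predict the free response $A^kx_0$, and then hides that response from the feedback. Whatever the previous block has built up decays in open loop. The next lemma bounds the part that leaks through.

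For any linear policy, let $\Phi_N(\theta)$ denote the coefficient of $x_0$ in $x_N$.

\begin{lemma}\label{lem:leak}
Let $r\ge1$, $\rho(A)\le\bar\rho$, $\norm A,\norm B\le r$ and $\norm K\le\bar K$, and put $G=r(1+\bar K)$. There is $C_1=C_1(n,\bar\rho,r)$ such that Algorithm~\ref{alg:policy} satisfies
\begin{equation}\label{eq:leak}
\norm{\Phi_N(\theta)}\le C_1\big(\rho_1^N+NG^N\eta^{-m}\norm{q(A)}\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $C_1$ be the maximum of $\norm{(zI-A)^{-1}}$ over $|z|=\rho_1$ and the compact set of admissible $A$. Cauchy's formula gives $\norm{A^N}\le C_1\rho_1^N$ and
\[
g_k(A)=\frac1{2\pi\ii}\oint_{|z|=\rho_1}\frac{z^k}{q(z)}(zI-A)^{-1}\,dz .
\]
Here we used that $(a_k/q)(z)(zI-A)^{-1}$ is holomorphic outside the contour and is $\O(|z|^{-2})$, so its integral vanishes. Hence $\norm{g_k(A)}\le C_1\eta^{-m}$.

Set the noises to zero and write $x_k=A^kx_0+d_k$. Then $d_k=0$ for $k\le t$, and by~\eqref{eq:division},
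\[
d_{k+1}=(A+BK)d_k+BKg_k(A)q(A)x_0\qquad(t\le k<N).
\]
Since $\norm{A+BK}$ and $\norm{BK}$ are at most $G$, the bound follows.
\end{proof}

\subsection{Learning the gain}

Suppose that $\capa\Lambda=0$, and let $\bar K$ be the maximum of $\norm{K^*(\theta)}$ over $\Theta(\Lambda,r)$. Lemma~\ref{lem:filters} in the appendix provides filters $q_N$, $N\ge N_0$, of degree $o(N)$, for which the right side of~\eqref{eq:leak} is at most $1/2$ on the whole class. Algorithm~\ref{alg:main} combines them with least squares. All of its switching times are fixed in advance.

\begin{algorithm}[ht]
\caption{Dual control with linear policies}\label{alg:main}
\begin{algorithmic}[1]
\State $k\gets0$
\Loop
\State $\hat\theta_k\gets$ the minimum-norm minimizer of $\sum_{i<k}\norm{x_{i+1}-Ax_i-Bu_i}^2$
\State $K\gets K^*(\theta')$, where $\theta'$ is a (measurably chosen) nearest point to $\hat\theta_k$ in $\Theta(\Lambda,r)$
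\State $N\gets\max\{N_0,\lfloor\sqrt k/\log(k+2)\rfloor\}$
\State Deploy $\pi(K,q_N,N,(k+1)^{-1/4})$ for one block, and set $k\gets k+N$
\EndLoop
\end{algorithmic}
\end{algorithm}

\section{Main results}\label{sec:results}

\begin{theorem}\label{thm:price}
Assume $\rho(A_0)\le\bar\rho$ and $K^*\ne0$. There are $c,C,r_0>0$, depending only on $\theta_0$ and $\bar\rho$, such that for every pole set $\Lambda\supset\spec A_0$ and every $r\ge r_0$,
\begin{equation}\label{eq:price}
c\,\frac{\log r}{\log(r/\capa\Lambda)}\ \le\ \mathcal P\big(\Theta(\Lambda,r)\big)\ \le\ C\,\frac{\log r}{\log(r/\capa\Lambda)} .
\end{equation}
The fraction is read as $0$ when $\capa\Lambda=0$. In particular, the price vanishes if and only if $\capa\Lambda=0$.
\end{theorem}

The obstruction does not require a large class of plants. Let
\[
\mathcal D=\{(A,B):\rho(A+BK^*)>1\}
\]
be the set of plants strictly destabilized by $K^*$, and let $\vol$ be Lebesgue measure on pairs $(A,B)$.

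\begin{theorem}\label{thm:volume}
Assume $\theta_0$ is stable.
\begin{enumerate}
\item For every compact $\mathcal K\subset\mathcal D$ there are $c,\varepsilon_0>0$ with the following property. If $0<\varepsilon\le\varepsilon_0$ and $\pi$ is linear with $\gap(\pi)\le\varepsilon$, then
\[
\vol\{\theta\in\mathcal K:J^\pi(\theta)<\infty\}\le\e^{-c/\varepsilon}
\qquad\text{and}\qquad
\inf_{\theta\in\mathcal K}J^\pi(\theta)\ge\e^{c/\varepsilon}.
\]
\item For every stable plant $\theta_1$ there is $C>0$ with the following property. For all small $\varepsilon>0$, some periodic linear policy has gap at most $\varepsilon$, and has cost at most $\e^{C/\varepsilon}$ on the ball of radius $\e^{-C/\varepsilon}$ around $\theta_1$.
\end{enumerate}
\end{theorem}

\begin{remark}
With threshold $M$ and a sufficiently long dwell time, the nonlinear switch costs $\O(M^2)$ on each stable plant and has gap $\e^{-\Omega(M^2)}$~\cite[Theorem~3 and Corollary~6]{lumo22}. At gap $\varepsilon$, its cost on a stable plant in $\mathcal D$ is therefore $\O(\log(1/\varepsilon))$. The best linear policy pays $\e^{\Theta(1/\varepsilon)}$, even if it is designed for that one alternative plant. The separation is doubly exponential.
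\end{remark}

\begin{theorem}\label{thm:learning}
Let the true plant $\theta_0$ be stable.
\begin{enumerate}
\item Assume $K^*\neq0$. Consider a learning scheme that deploys linear policies and is almost surely safe on $\Theta$.
\begin{enumerate}
\item If $\Theta=\Theta(\Lambda,r)$ is as in Theorem~\ref{thm:price}, then almost surely $\gap(\pi_k)$ is at least the left side of~\eqref{eq:price} for every $k$.
\item If $\Theta$ contains a subset of $\mathcal D$ of positive volume, then almost surely $\inf_k\gap(\pi_k)\ge c(\theta_0,\Theta)>0$. This applies to the class of all stable controllable plants, used in~\cite{lumo21}.
\end{enumerate}
\item Assume $\capa\Lambda=0$ and $\theta_0\in\Theta(\Lambda,r)$. Then Algorithm~\ref{alg:main} is bounded-cost safe on $\Theta(\Lambda,r)$, and almost surely
\[
\norm{\hat\theta_k-\theta_0}=\O\big(k^{-1/4}\sqrt{\log k}\big),\qquad \gap(\pi_k)\to0 .
\]
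If $\Lambda$ is finite, then $\gap(\pi_k)=\O(k^{-1/2}\log^2k)$ almost surely.
\end{enumerate}
\end{theorem}

\begin{remark}
The lower bounds share one mechanism. A minor of $\Phi_N(\theta)$ equals its value under the static gain $K^*$, times a perturbation determinant that is holomorphic in the plant. After a trace term is removed, a gap of $\varepsilon$ bounds the logarithm of this determinant by $\O(\varepsilon N)$ on a complex disc of plants, and the logarithm is zero at the center. Safety at a plant of $\mathcal D$ forces the logarithm down to $-\Omega(N)$ there. Such a dip can occur only on a set of capacity $\e^{-\Omega(1/\varepsilon)}$.
\end{remark}

\section{Examples}\label{sec:examples}

\emph{A known pole.} Take $n=p=1$, $\Lambda=\{a\}$ and $q(z)=z-a$. After the pause, Algorithm~\ref{alg:policy} with $\sigma=0$ applies $u_k=K(x_k-a^kx_0)$. Then $\Phi_N=a^N$ for every $B$ and $K$, so the policy is safe even if the sign of $B$ is wrong. With $K=K^*$, its gap is $\O(1/N)$.

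\emph{Poles known to accuracy $\delta$.} Let $K^*\neq0$ and $\rho(A_0)<\bar\rho$, and let $\Lambda$ be the closed $\delta$-neighborhood of $\spec A_0$, taken in $\R$ if $n=1$. It contains a segment of length $2\delta$, so $\capa\Lambda\ge\delta/2$. Powers of the characteristic polynomial of $A_0$ give $\capa\Lambda\le2\delta^{1/n}$. For fixed large $r$, the price is therefore of order $1/\log(1/\delta)$ as $\delta\to0$. A gap of $\varepsilon$ requires prior knowledge of $\Theta(1/\varepsilon)$ digits of the poles.

\emph{Thin pole sets.} Countable compact sets have capacity zero, so they permit safe linear learning. A scaled middle-thirds Cantor set has length zero but positive capacity~\cite{ransford}. Under the hypotheses of Theorem~\ref{thm:price}, it forces a positive gap.

\section{Related Works}\label{sec:related}

The closest work is that of Lu and Mo. They introduce bounded-cost safety in~\cite{lumo21}, analyze the switch separately in~\cite{lumo22}, and prove an almost sure regret bound in~\cite{lumo23}. Wang and Janson~\cite{wang} use a related cutoff. The papers~\cite{lumo21,lumo22,lumo23} motivate nonlinearity by the failure of learned gains, but give no lower bound for dynamic or time-varying linear policies. The $\sqrt T$ lower bound of Simchowitz and Foster~\cite{simchowitz} measures a shortage of data. Our lower bounds hold even when $\theta_0$ is given to the designer. Lee et al.~\cite{lee} study a different tradeoff, between nominal cost and robustness to adversarial disturbances.

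The power of time variation is a classical subject in robust control. Khargonekar, Poolla and Tannenbaum~\cite{kpt} use periodic compensation for simultaneous stabilization and for improving gain margins. For unstructured uncertainty, time variation does not help~\cite{shamma}. Miller and coauthors~\cite{millerrossi,luo,miller06} obtain nearly optimal LQR performance on finite and compact sets of plants with linear periodic controllers. They work in continuous time, with fast sampling and a deterministic cost. Theorem~\ref{thm:volume} shows that the analogue for compact sets fails in discrete time with persistent noise, even if near-optimality is asked at a single plant.

Several of our tools are borrowed. The matrix $E_N$ below is a finite-horizon Youla, or system level, parameter~\cite{sls}. Controlling the zeros of a regularized perturbation determinant through its growth is a standard method in non-selfadjoint spectral theory~\cite{bgk,dhk}. Capacity describes the convergence of polynomial matrix iterations~\cite{dtt}, and polynomials that are small on an uncertain spectrum have been used to predict linear systems~\cite{marsden}. To our knowledge, the tradeoffs in Theorems~\ref{thm:price} and~\ref{thm:volume} are new.

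\section{Conclusion}\label{sec:conclusion}

For the classes $\Theta(\Lambda,r)$ with large $r$, and at plants with nonzero optimal gain, linear policies can replace the safety switch exactly when $\Lambda$ has capacity zero. Even then, they pay an exponentially large cost on plants that the optimal gain strictly destabilizes. Our bounds match up to constants, and we have not determined these constants or their dependence on the stability margin. It would also be useful to know whether similar limits hold for nonlinear policies that are certified by incremental stability.

\appendix
\section{Proof of main results}
\subsection{Preliminaries for proofs}
\subsubsection{Notations and cited facts}

We write $\norm\cdot$ for the Euclidean and operator norms, $\norm\cdot_F$ for the Frobenius norm, and $|S|$ for the length of $S\subset\R$. Constants $c,C>0$ may change from line to line. Sequences indexed by $0,\dots,N-1$ are stacked into vectors. A constant matrix acts on them blockwise, and $\sZ$ is the delay: $(\sZ y)_0=0$ and $(\sZ y)_k=y_{k-1}$. We put $\omega_0=x_0$, $\omega_{k+1}=w_k$ and $D=I-\sZ L_0$.

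We use three published results. In the first two, $\kappa=\capa\Lambda$.
\begin{itemize}
\item \emph{Frostman's theorem}~\cite[Section~3.3]{ransford}. If $\kappa>0$, there is a probability measure $\mu_\Lambda$ on $\Lambda$ such that $\int\log(1/|\lambda-z|)\,d\mu_\Lambda(\lambda)\le\log(1/\kappa)$ for all $z\in\C$.
\item \emph{Fekete polynomials}~\cite[Section~5.5]{ransford}. For every $\kappa'>\kappa$, there is a monic polynomial of some degree $d$, with zeros in $\Lambda$, whose modulus on $\Lambda$ is less than $(\kappa')^d$.
\item \emph{Least squares}~\cite[Theorem~1]{laiwei}. Let $\varphi_i=(x_i^\top,u_i^\top)^\top$ and $V_k=\sum_{i<k}\varphi_i\varphi_i^\top$, with causal inputs. Suppose that $\lambda_{\min}(V_k)\to\infty$ and $\log\norm{V_k}=o(\lambda_{\min}(V_k))$ almost surely. Then $\norm{\hat\theta_k-\theta_0}^2=\O(\log\norm{V_k}/\lambda_{\min}(V_k))$ almost surely.
\end{itemize}

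\subsubsection{Consequences of finite cost and of a small gap}

Let $\pi$ be linear. Conditioning on $(f,F)$ gives $\E\norm{x_N}^2\ge\lambda_{\min}(X_0)\,\E\norm{\Phi_N(\theta)}^2$. Since the stage costs are nonnegative and $Q\succ0$,
\begin{equation}\label{eq:finite}
J^\pi(\theta)<\infty\quad\Longrightarrow\quad\sup_{N\ge1}\frac1N\E\norm{\Phi_N(\theta)}^2<\infty .
\end{equation}

On a horizon $N$, let $\Delta=F-K^*$, a block lower triangular matrix, and define
\begin{equation}\label{eq:E}
E_N=\Delta(D-\sZ B_0\Delta)^{-1},\qquad\text{so that}\qquad (I+E_N\sZ B_0)\Delta=E_ND .
\end{equation}
The matrix $E_N$ is block lower triangular, of size $pN\times nN$, and is a function of $F$.

\begin{lemma}\label{lem:frob}
There is $C_0$ such that every linear policy with $\gap(\pi)\le\varepsilon<\infty$ satisfies
\[
\limsup_{N\to\infty}\frac1N\E\norm{E_N}_F^2\le C_0\varepsilon .
\]
\end{lemma}

\begin{proof}
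Work on the plant $\theta_0$ and put $v_k=u_k-K^*x_k$. Finite cost implies finite second moments, and completing the square gives
\begin{equation}\label{eq:square}
\begin{split}
\E\sum_{k<N}\big(x_k^\top Qx_k+u_k^\top Ru_k\big)={}&NJ^*(\theta_0)+\E x_0^\top Px_0-\E x_N^\top Px_N\\
&+\E\sum_{k<N}v_k^\top(R+B_0^\top PB_0)v_k .
\end{split}
\end{equation}
Finite cost also gives $\sum_{k\le2N}\E\norm{x_k}^2=\O(N)$. So some $N'\in[N,N+\sqrt N]$ has $\E\norm{x_{N'}}^2=\O(\sqrt N)$. Using~\eqref{eq:square} at $N'$, we get
\[
\lambda_{\min}(R)\sum_{k<N}\E\norm{v_k}^2\le\varepsilon N+o(N).
\]
In stacked form, $Dx=\sZ B_0v+\omega$ and $v=\Delta x+f$. Thus $v$ equals $E_N\omega$ plus a function of $(f,F)$. Conditioning on $(f,F)$ gives $\E\norm v^2\ge\min\{\lambda_{\min}(X_0),\lambda_{\min}(W)\}\,\E\norm{E_N}_F^2$.
\end{proof}

\subsubsection{A perturbation determinant}

Let $T\in\C^{n\times l}$, $\sL\in\C^{l\times l}$ and $\sB\in\C^{l\times p}$. Split vectors as $y=(y^+,y^-)\in\C^d\times\C^{l-d}$. Let $\Psi(\Delta)$ be the $d\times d$ matrix that maps $y_0^+$ to $y_N^+$ under the recursion
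\begin{equation}\label{eq:rec}
y_{k+1}=\sL y_k+\sB\sum_{j\le k}\Delta_{kj}Ty_j\quad(0\le k<N),\qquad y_0^-=0 .
\end{equation}

\begin{lemma}\label{lem:det}
Suppose that for every $h$ the boundary value problem
\begin{equation}\label{eq:bvp}
y_{k+1}=\sL y_k+h_k\quad(0\le k<N),\qquad y_0^-=0,\quad y_N^+=0
\end{equation}
has a unique solution, and write $(y_0,\dots,y_{N-1})=\G h$. Then
\[
\det\Psi(\Delta)=\det\Psi(0)\,\det(I+E_NY),\qquad Y=\sZ B_0-DT\G\sB .
\]
\end{lemma}

\begin{proof}
Use the coordinates $(y_0^+,y_1,\dots,y_N)$, and let $h_k$ be the left side minus the right side of the recursion in~\eqref{eq:rec}. Consider the linear maps $\mathcal M'_\Delta:y\mapsto(y_0^+,h)$ and $\mathcal M_\Delta:y\mapsto(y_N^+,h)$. The first is lower triangular with unit diagonal, and
\[
\mathcal M_\Delta(\mathcal M_\Delta')^{-1}=\begin{bmatrix}\Psi(\Delta)&*\\0&I\end{bmatrix}.
\]
Hence $\det\mathcal M_\Delta=\det\Psi(\Delta)$.

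By hypothesis, $\mathcal M_0$ is invertible. The difference $\mathcal M_0-\mathcal M_\Delta$ sends $y$ to $\big(0,\sB\Delta T(y_0,\dots,y_{N-1})\big)$. The identity $\det(I-UV)=\det(I-VU)$ therefore gives
\[
\det\mathcal M_\Delta=\det\mathcal M_0\,\det(I-\Delta T\G\sB).
\]
Finally, $E_N\sZ B_0$ is strictly block lower triangular, so $\det(I+E_N\sZ B_0)=1$. By~\eqref{eq:E}, we have $(I+E_N\sZ B_0)(I-\Delta T\G\sB)=I+E_NY$.
\end{proof}

The next lemma is the core of the lower bounds. Note that $\Gamma$ multiplies $\varepsilon$ and not $\sqrt\varepsilon$; this is what makes the bounds sharp.

\begin{lemma}\label{lem:potential}
Let $\tilde E_N$ be random $pN\times nN$ matrices with $\limsup_N\frac1N\E\norm{\tilde E_N}_F^2\le C_0\varepsilon$. Let $Y_N(s)$ be deterministic and holomorphic near $\{|s|\le1\}$, with $\norm{Y_N(s)}\le C_Y$ on this disc, and suppose that $\tilde E_NY_N(0)$ is nilpotent. Put
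\[
\chi(s)=\limsup_{N\to\infty}\frac1N\E\log\big|\det(I+\tilde E_NY_N(s))\big| .
\]
Let $0<\alpha<1$, and let $\mu$ be a probability measure on $\{|s|\le\alpha\}$ such that
\begin{equation}\label{eq:Gamma}
\int\log\frac2{|s-s'|}\,d\mu(s)\le\Gamma\qquad\text{for all }s'\in\C .
\end{equation}
Then $\int\chi\,d\mu\ge-C(\sqrt\varepsilon+\Gamma\varepsilon)$, where $C$ depends only on $\alpha,p,C_0,C_Y$.
\end{lemma}

\begin{proof}
Fix $N$ and a realization, and put
\[
X(s)=\tilde E_NY_N(s),\qquad \psi(s)=\det(I+X(s))\,\e^{-\Tr X(s)},\qquad M=\tfrac12C_Y^2\norm{\tilde E_N}_F^2 .
\]
Then $\psi(0)=1$. Each eigenvalue $\lambda$ of $X$ satisfies $|1+\lambda|^2\le\exp(2\operatorname{Re}\lambda+|\lambda|^2)$, and $\sum|\lambda|^2\le\norm X_F^2$. Hence $\log|\psi|\le M$ on the disc.

Let $s_1,s_2,\dots$ be the finitely many zeros of $\psi$ in the open disc, with multiplicity. Dividing out their Blaschke factors and using the maximum principle, we obtain
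\[
M-\log|\psi(s)|=H(s)+\sum_j\log\left|\frac{1-\bar s_js}{s-s_j}\right| ,
\]
where $H\ge0$ is harmonic in the open disc. At $s=0$ this reads
\begin{equation}\label{eq:jensen}
H(0)+\sum_j\log\frac1{|s_j|}=M .
\end{equation}
Harnack's inequality gives $\int H\,d\mu\le\frac{1+\alpha}{1-\alpha}H(0)$.

Next, let $U(s')=\int\log|(1-\bar s's)/(s-s')|\,d\mu(s)$. By~\eqref{eq:Gamma}, $U\le\Gamma$ on the unit disc. Moreover, $U$ is harmonic for $\alpha<|s'|<1/\alpha$ and vanishes for $|s'|=1$. It follows that
\[
U(s')\le\frac{2\Gamma}{\log(1/\alpha)}\log\frac1{|s'|}\qquad(|s'|\le1).
\]
Indeed, this is immediate for $|s'|\le\sqrt\alpha$, and it holds on the remaining annulus by the maximum principle. Taking $s'=0$ in~\eqref{eq:Gamma} shows that $\Gamma\ge\log2$. Combining these bounds with~\eqref{eq:jensen}, we get $\int\log|\psi|\,d\mu\ge-C(\alpha)\Gamma M$.

The singular values of $X(s)$ sum to at most $\Sigma:=C_Y\sqrt{pN}\,\norm{\tilde E_N}_F$. Hence $|\Tr X|\le\Sigma$ and $\log|\det(I+X)|\le\Sigma$. The first bound gives
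\[
\int\log|\det(I+X)|\,d\mu\ge-\Sigma-C(\alpha)\Gamma M .
\]
Take expectations and divide by $N$. The second bound justifies both Fubini's theorem and the reverse Fatou lemma as $N\to\infty$. Since $\limsup\E\Sigma/N\le C\sqrt\varepsilon$ and $\limsup\E M/N\le C\varepsilon$, the claim follows.
\end{proof}

\subsubsection{Properties of the clocked policy}

For $|z|=1$, equation~\eqref{eq:division} and Cauchy's formula for the exterior of a circle give
\[
\frac{a_k(z)}{q(z)}=\frac1{2\pi\ii}\oint_{|s|=\rho_1}\frac{s^k}{q(s)(z-s)}\,ds .
\]
So $|a_k(z)|\le2^m\rho_1^k\eta^{-m-1}$ on the unit circle, and each coefficient obeys the same bound. By the choice of $\tau$,
\begin{equation}\label{eq:coef}
\sum_{i<m}|a_{ki}|\le m2^{-m}\eta^{-1}\rho_1^{k-t}\qquad(k\ge t).
\end{equation}

In the next lemma, the parameters $K,q,N,\sigma$ may change from block to block. Let $\Omega_k$ be the largest of $\norm{\omega_j}$ and $\norm{\zeta_j}$ over $j\le k$.

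\begin{lemma}\label{lem:policy}
\begin{enumerate}
\item In the setting of Lemma~\ref{lem:leak}, suppose that $\norm{\Phi_N(\theta)}\le1/2$ in every block. Then $\norm{x_k}+\norm{u_k}\le\e^{C\bar N}\Omega_k$, where $\bar N$ is the length of the longest block begun by step $k$. For fixed parameters, $J^\pi(\theta)\le\e^{CN}$. Here $C$ depends only on $r,\bar K,\bar\rho$.
\item There are $m_0,\delta_0,C>0$, depending only on $\theta_0$ and $\bar\rho$, with the following property. Suppose that $m\ge m_0$ and $\norm{K-K^*}\le\delta_0$ in all blocks from a block start $k_0$ onward. Then on the plant $\theta_0$ we have $\norm{x_k}+\norm{u_k}\le C(\norm{x_{k_0}}+\Omega_k)$ for $k\ge k_0$. For fixed parameters of this kind,
\begin{equation}\label{eq:gapbound}
\gap\big(\pi(K,q,N,\sigma)\big)\le C\big(m/N+\norm{K-K^*}^2+\sigma^2\big).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The pathwise bounds below use only the triangle inequality. For fixed parameters, they therefore also hold with the $L^2$ norm of each vector in place of its Euclidean norm. In that version, $\Omega_k$ is bounded by a constant.

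(1) By~\eqref{eq:coef}, each step multiplies the running maximum of $\norm{x_k}$ within a block by at most a constant, and adds at most $C\Omega_k$. In a block starting at $k'$, this gives $\norm{x_k}+\norm{u_k}\le\e^{CN}(\norm{x_{k'}}+\Omega_k)$. By linearity, $x_{k'+N}$ equals $\Phi_Nx_{k'}$ plus a term of norm at most $\e^{CN}\Omega_{k'+N}$. Summing a geometric series over the blocks proves both claims.

(2) Write $x_{k+1}=M_kx_k+B_0e_k+w_k$, where $M_k=A_0$ during pauses and $M_k=L_0$ otherwise. Let $\bar x_k=\max_{k_0\le j\le k}\norm{x_j}$ and take $\delta_0\le1$. By~\eqref{eq:coef},
\[
\norm{e_k}\le C(\delta_0+m_02^{-m_0})\bar x_k+\norm{\zeta_k}.
\]
Choose $C_2\ge1$ and $\nu\in(0,1)$ such that $\norm{A_0^j},\norm{L_0^j}\le C_2\nu^{2j}$ for all $j$, and require $C_2\nu^{m_0}\le1$. Each of the two matrices is held for at least $m_0$ consecutive steps. A complete run of length $j$ thus contributes at most $\nu^j$, and so $\norm{M_{k-1}\cdots M_i}\le C_2^2\nu^{k-i}$. It follows that
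\[
\bar x_k\le C(\norm{x_{k_0}}+\Omega_k)+C(\delta_0+m_02^{-m_0})\bar x_k .
\]
For small $\delta_0$ and large $m_0$, the last term is absorbed. This proves the bound on $x_k$, and hence on $u_k$.

For fixed parameters we get $\sup_k\E\norm{x_k}^2\le C$. So $\E\norm{v_k}^2\le C$ during pauses, where $v_k=u_k-K^*x_k$. At position $k\ge t$ of a block,~\eqref{eq:coef} gives $\E\norm{v_k}^2\le C(\norm{K-K^*}^2+\rho_1^{2(k-t)}+\sigma^2)$. Averaging and using~\eqref{eq:square} proves~\eqref{eq:gapbound}.
\end{proof}

\begin{lemma}\label{lem:filters}
Fix $\Lambda$, $r$ and $\bar K$.
\begin{enumerate}
\item Let $\kappa'>\capa\Lambda$. For all large $m$, there is a filter $q$ of degree $m$ with $\norm{q(A)}\le(\kappa')^m$ on $\Theta(\Lambda,r)$.
\item Let $\capa\Lambda=0$. There are filters $q_N$, $N\ge N_0$, of degrees $m_N\le N/(2\tau)$, with $m_N\to\infty$ and $m_N/N\to0$, for which the right side of~\eqref{eq:leak} is at most $1/2$ on $\Theta(\Lambda,r)$. If $\Lambda$ is finite, we may and do take $m_N=\lceil\log N\rceil$.
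\end{enumerate}
\end{lemma}

\begin{proof}
(1) Take $\capa\Lambda<\kappa''<\kappa'$. Multiply a Fekete polynomial by the polynomial with conjugate coefficients. This gives a filter $q_0$, of some degree $d$, with $\max_\Lambda|q_0|<(\kappa'')^d$. The matrices $q_0(A)$ form a compact set and have spectral radius less than $(\kappa'')^d$. Cauchy's formula gives $\norm{q_0(A)^j}\le C(\kappa'')^{dj}$, uniformly in $A$ and $j$. For $m=dj+i$ with $0\le i<d$, take $q(z)=z^iq_0(z)^j$.

(2) For each integer $j\ge3\tau$, apply part (1) with $\kappa'=\eta^2G^{-j}$ and $m=\lceil N/j\rceil$. The right side of~\eqref{eq:leak} is then at most $C_1(\rho_1^N+N\eta^m)$. So it is at most $1/2$, and $2\tau m\le N$, once $N\ge N(j)$. Choose $N(j)\ge j^2$ increasing, and use the $j$-th construction for $N(j)\le N<N(j+1)$. If $\Lambda$ is finite, take instead $q_N(z)=z^i\prod_{\lambda\in\Lambda}(z-\lambda)^n$ with the appropriate $i$. Then $q_N(A)=0$ by the Cayley--Hamilton theorem.
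\end{proof}

\subsection{Proof of Theorem~\ref{thm:price}}

Write $\kappa=\capa\Lambda$.

\paragraph{Upper bound.}
Put $G=r(1+\norm{K^*})$, and take $r_0\ge2$ so large that $G^{-6\tau}\le\eta^4$. If $\kappa\ge G^{-6\tau}$, the fraction in~\eqref{eq:price} is bounded below by a constant. The policy $u_k=0$ then suffices.

Otherwise, fix $\kappa'\in(\kappa,G^{-6\tau})$. For large $m$, take $q$ from Lemma~\ref{lem:filters}(1), and set
\[
N=\left\lfloor\frac{m\log(1/\kappa')}{2\log G}\right\rfloor\ge3\tau m .
\]
Then $G^N\eta^{-m}\norm{q(A)}\le(\sqrt{\kappa'}/\eta)^m\le\eta^m$ on the class. By Lemmas~\ref{lem:leak} and~\ref{lem:policy}(1), the policy $\pi(K^*,q,N,0)$ is safe when $m$ is large. By~\eqref{eq:gapbound}, its gap is at most $C\log r/\log(1/\kappa')$, with $C$ independent of $r$ and $\Lambda$. Let $\kappa'\downarrow\kappa$, and note that $\log(r/\kappa)\le2\log(1/\kappa)$ in this case.

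\paragraph{Lower bound: test plants.}
We may assume $\kappa>0$. If $n=1$, put $e=1$ and $A_\lambda=\lambda$. If $n\ge2$, choose an orthonormal basis $e_1,\dots,e_n$ of $\R^n$ with $K^*e_1\ne0$, and put $e=(e_1-\ii e_2)/\sqrt2$. In this basis, let $A_\lambda$ be block diagonal with blocks
\[
\begin{bmatrix}\operatorname{Re}\lambda&-\operatorname{Im}\lambda\\ \operatorname{Im}\lambda&\operatorname{Re}\lambda\end{bmatrix},
\]
followed by a real eigenvalue of $A_0$ if $n$ is odd. For $\lambda\in\Lambda$, we have $A_\lambda e=\lambda e$, $\spec A_\lambda\subset\Lambda$ and $\norm{A_\lambda}\le1$.

Since $K^*e\neq0$, we can fix $\phi\in\C^p$ with $\phi^\top K^*e=1$. Put $b=r/(2\norm\phi)$, and enlarge $r_0$ so that $b\ge6$. Write $be\phi^\top=B'+\ii B''$ with $B',B''$ real. Both have norm at most $r/2$, so
\[
\theta_{\lambda,\xi}=(A_\lambda,B'+\xi B'')\in\Theta(\Lambda,r)\qquad(\lambda\in\Lambda,\ -1\le\xi\le1).
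\]
We prove the lower bound for every linear policy $\pi$ such that
\begin{equation}\label{eq:ae}
J^\pi(\theta_{\lambda,\xi})<\infty\quad\text{for almost every }(\lambda,\xi)\text{ with respect to }\mu_\Lambda\otimes d\xi .
\end{equation}
Let $\varepsilon=\gap(\pi)$. The fraction in~\eqref{eq:price} is at most $1$, so we may assume $\varepsilon\le1$.

\paragraph{Passing to a complex plant.}
Fix $\lambda$ such that the cost is finite for almost every $\xi$. By~\eqref{eq:finite}, there are $C_\lambda<\infty$ and a compact set $S\subset[-1,1]$ with $|S|>1$ such that $\E\norm{\Phi_N(\theta_{\lambda,\xi})}^2\le C_\lambda N$ for all $\xi\in S$ and $N\ge1$. Choosing points greedily from the left, we find $\xi_0<\dots<\xi_N$ in $S$ with consecutive distances at least $1/N$.

The matrix $\Phi_N(\theta_{\lambda,\xi})$ is a polynomial in $\xi$ of degree at most $N$. The Lagrange basis polynomials for these nodes, evaluated at $\xi=\ii$, have moduli summing to at most
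\[
\sum_{j=0}^N\frac{(\sqrt2N)^N}{j!\,(N-j)!}=\frac{(2\sqrt2N)^N}{N!}\le8^N .
\]
By Minkowski's inequality, $\E\norm{\Phi_N(\theta_{\lambda,\ii})}^2\le64^NC_\lambda N$.

Now $\theta_{\lambda,\ii}=(A_\lambda,be\phi^\top)$. With $w=0$, $f=0$ and $x_0=e$, its trajectory has the form $x_k=y_ke$. The scalars $y_k$ obey~\eqref{eq:rec} with
\[
l=d=1,\qquad T=e,\qquad \sL=\lambda+b,\qquad \sB=b\phi^\top .
\]
So $\Phi_N(\theta_{\lambda,\ii})e=\Psi(\Delta)e$ and $\Psi(0)=(\lambda+b)^N$. By Jensen's inequality, for $\mu_\Lambda$-almost every $\lambda$,
\begin{equation}\label{eq:dip}
\limsup_{N\to\infty}\frac1N\E\log\left|\frac{\Psi(\Delta)}{\Psi(0)}\right|\le-\log\frac{b-1}8 .
\end{equation}

\paragraph{Applying the potential bound.}
For a scalar $\sL=b/(2s)$, the solution of~\eqref{eq:bvp} is
\[
(\G(s)h)_k=-\sum_{j\ge k}(2s/b)^{j-k+1}h_j .
\]
This is a polynomial in $s$ with $\G(0)=0$. For $|s|\le1$, it satisfies $\norm{\G(s)}\le1/(b/2-1)\le3/b$. The matrix $Y_N(s)=\sZ B_0-DT\G(s)\sB$ therefore has norm at most
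\[
C_Y=\norm{B_0}+3(1+\norm{L_0})\norm\phi ,
\]
which does not depend on $N$, $r$ or $\Lambda$. Also, $E_NY_N(0)=E_N\sZ B_0$ is nilpotent.

Let $\mu$ be the image of $\mu_\Lambda$ under $s(\lambda)=b/(2(\lambda+b))$. Since $b\ge6$, we have $|s(\lambda)|\le3/5$ and $|s(\lambda)-s(\lambda')|\ge|\lambda-\lambda'|/(3b)$ on $\Lambda$. Given $s'\in\C$, let $s(\lambda')$ be a nearest point of $s(\Lambda)$. Then
\[
|s(\lambda)-s'|\ge\tfrac12|s(\lambda)-s(\lambda')|\ge|\lambda-\lambda'|/(6b).
\]
By Frostman's theorem,~\eqref{eq:Gamma} holds with $\Gamma=\log(12b/\kappa)$.

Lemma~\ref{lem:frob} allows us to apply Lemma~\ref{lem:potential} with $\tilde E_N=E_N$. By Lemma~\ref{lem:det}, the left side of~\eqref{eq:dip} equals $\chi(s(\lambda))$. Hence
\[
\log\frac{b-1}8\le C\Big(1+\varepsilon\log\frac{12b}\kappa\Big),
\]
where $C$ depends only on $\theta_0$. Since $b$ is a fixed multiple of $r$, a sufficiently large $r_0$ gives $\varepsilon\ge c\log r/\log(r/\kappa)$. \qed

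\subsection{Proof of Theorem~\ref{thm:volume}}

For part (1), it suffices by compactness to prove both bounds on a neighborhood of an arbitrary $\theta_1=(A_1,B_1)\in\mathcal D$. Constant prefactors can be absorbed by decreasing $c$ and $\varepsilon_0$.

\paragraph{A disc of plants.}
Let $L_1=A_1+B_1K^*$. Choose $\gamma\in(1,\rho(L_1))$ that is not the modulus of an eigenvalue of $L_1$. Choose a real invertible $T$ with $T^{-1}L_1T=\operatorname{diag}(L_+,L_-)$, where $L_+$ has size $d\ge1$ and carries the eigenvalues of modulus greater than $\gamma$. Choose $\alpha\in(0,1)$ such that all eigenvalues of $\alpha L_+$ still have modulus greater than $\gamma$. For real matrices $H$ and $B$ with $\norm{B-B_1}\le1$, put
\[
\sL=\operatorname{diag}\big((\alpha/s)L_+,\,L_-\big)+H,\qquad \sB=T^{-1}B,\qquad \theta(s,H,B)=(T\sL T^{-1}-BK^*,\,B).
\]
Then $\theta(\alpha,0,B_1)=\theta_1$. The matrix $\Psi(\Delta)$ is the upper left $d\times d$ block of $T^{-1}\Phi_N(\theta(s,H,B))T$.

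For a block matrix $M$, let $\tilde M$ have blocks $\gamma^{j-k}M_{kj}$. This is conjugation by $\operatorname{diag}(\gamma^{-k})$, so it preserves products and determinants. Since $E_N$ is block lower triangular, $\norm{\tilde E_N}_F\le\norm{E_N}_F$.

For $H=0$, the solution operator $\G_0(s)$ of~\eqref{eq:bvp} is given by
\[
y_k^+=-\sum_{j\ge k}s^{j-k+1}(\alpha L_+)^{-(j-k+1)}h_j^+,\qquad y_k^-=\sum_{j<k}L_-^{k-j-1}h_j^- .
\]
For $|s|\le1$, the blocks of $\tilde\G_0(s)$ decay geometrically in $|k-j|$. So $\norm{\tilde\G_0(s)}\le C_3$, uniformly in $N$. From now on, let $\norm H\le1/(2C_3)$. Then~\eqref{eq:bvp} is uniquely solvable for $0<|s|\le1$, with
\[
\G=(I-\G_0H)^{-1}\G_0,\qquad \norm{\tilde\G}\le2C_3 .
\]
This formula is holomorphic near the whole closed disc. At $s=0$, the matrix $\G_0$ is strictly block lower triangular, and hence so is $\G$. Thus the matrix $Y$ of Lemma~\ref{lem:det} satisfies $\norm{\tilde Y(s)}\le C_Y$ uniformly in $N,s,H,B$, and $\tilde E_N\tilde Y(0)$ is nilpotent.

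Take a solution of~\eqref{eq:rec} with $\Delta=0$, and replace its entry $y_N^+$ by zero. The result solves~\eqref{eq:bvp} with the single forcing term $h_{N-1}=-(y_N^+,0)$. The bound on $\tilde\G$ gives $\norm{y_0^+}\le2C_3\gamma^{1-N}\norm{y_N^+}$. Hence $|\det\Psi(0)|\ge(\gamma^{N-1}/(2C_3))^d$, and Lemma~\ref{lem:det} yields
\begin{equation}\label{eq:growth}
\norm{\Phi_N(\theta(s,H,B))}^d\ge c\,\gamma^{dN}\big|\det(I+\tilde E_N\tilde Y(s))\big| .
\end{equation}

For fixed real $s$, the map $(H,B)\mapsto\theta(s,H,B)$ is an affine bijection whose linear part does not depend on $s$. We can therefore choose a short interval $\mathcal I=[\alpha',\alpha]\subset(0,1)$ and a neighborhood $\mathcal U$ of $\theta_1$ such that, for every $s\in\mathcal I$, the image of the admissible pairs $(H,B)$ contains $\mathcal U$.

\paragraph{The volume bound.}
Fix an admissible pair $(H,B)$, and let $S$ be the set of $s\in\mathcal I$ for which $J^\pi(\theta(s,H,B))<\infty$. Suppose that $|S|>0$, and let $\mu$ be the uniform distribution on $S$. Among sets of given length, the integral in~\eqref{eq:Gamma} is largest for an interval centered at a real point $s'$. So we may take $\Gamma=\log(4\e/|S|)$.

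By~\eqref{eq:finite},~\eqref{eq:growth} and Jensen's inequality, $\chi\le-d\log\gamma$ on $S$. Lemma~\ref{lem:potential} gives
\[
d\log\gamma\le C\big(\sqrt\varepsilon+\varepsilon\log(4\e/|S|)\big).
\]
For small $\varepsilon$, this forces $|S|\le4\e\cdot\e^{-c/\varepsilon}$. Integrating over $(H,B)$ and exchanging the order of integration, we obtain
\[
|\mathcal I|\cdot\vol\{\theta\in\mathcal U:J^\pi(\theta)<\infty\}\le C\e^{-c/\varepsilon}.
\]

\paragraph{The cost bound.}
Let $\theta\in\mathcal U$ and $N=\lfloor1/(16C_0C_Y^2\varepsilon)\rfloor$. Cut the horizon $MN$ into $M$ windows of length $N$. Let $\Delta^{(j)}$ and $E^{(j)}$, $0\le j<M$, be the corresponding diagonal blocks of $\Delta$ and $E_{MN}$. For block lower triangular matrices, taking a diagonal block commutes with products and inverses. So $\Delta^{(j)}$ and $E^{(j)}$ are related by~\eqref{eq:E}. Consequently~\eqref{eq:growth} holds for $E^{(j)}$ and the coefficient $\Phi^{(j)}$ of $\omega_{jN}$ in $x_{(j+1)N}$.

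For large $M$, Lemma~\ref{lem:frob} gives $\sum_j\E\norm{E^{(j)}}_F^2\le2C_0\varepsilon MN$. By Markov's inequality, the expected number of windows with $\norm{E^{(j)}}_F\le1/(2C_Y)$ is at least $M/2$.

In such a window, the singular values $\sigma_i$ of $\tilde E^{(j)}\tilde Y$ are at most $1/2$ and sum to at most $\sqrt{pN}/2$. By the power series of the logarithm,
\[
\big|\log|\det(I+\tilde E^{(j)}\tilde Y)|\big|\le\sum_{k\ge1}2^{1-k}\sum_i\sigma_i\le\sqrt{pN}.
\]
Hence $\norm{\Phi^{(j)}}\ge c\gamma^N\e^{-\sqrt{pN}}$. Conditioning on $(f,F)$ gives $\E\norm{x_{(j+1)N}}^2\ge c\,\E\norm{\Phi^{(j)}}^2$. Summing over $j$ and letting $M\to\infty$, we find
\[
J^\pi(\theta)\ge\frac cN\,\gamma^{2N}\e^{-2\sqrt{pN}}\ge\e^{c'/\varepsilon}
\]
for small $\varepsilon$. This proves part (1).

\paragraph{Sharpness.}
Choose $\bar\rho<1$ larger than $\rho(A_0)$ and $\rho(A_1)$. Let $q$ be a fixed power of the characteristic polynomial of $A_1$, of degree $m\ge m_0$. By~\eqref{eq:gapbound}, the policy $\pi(K^*,q,N,0)$ has gap at most $\varepsilon$ for $N=\lceil Cm/\varepsilon\rceil$. Since $q(A_1)=0$, we have $\norm{q(A)}\le C\norm{A-A_1}$ near $A_1$. For large $C'$ and small $\varepsilon$, Lemma~\ref{lem:leak} gives $\norm{\Phi_N(\theta)}\le1/2$ whenever $\norm{\theta-\theta_1}\le\e^{-C'N}$. Lemma~\ref{lem:policy}(1) bounds the cost there by $\e^{CN}$. This proves part (2). \qed

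\subsection{Proof of Theorem~\ref{thm:learning}}

\paragraph{Part (1).}
Let $\P_\theta$ be the law of the learning process on the plant $\theta$. Given the private randomness, $(x_0,\dots,x_k)$ has an everywhere positive density under every plant. The laws of the data that determine $\pi_k$ are therefore mutually absolutely continuous. Almost sure safety then implies
\[
\P_{\theta_0}\big(J^{\pi_k}(\theta)<\infty\big)=1\qquad\text{for every }\theta\in\Theta\text{ and every }k .
\]
In case (a), we may assume $\capa\Lambda>0$. Fubini's theorem shows that, $\P_{\theta_0}$-almost surely, every $\pi_k$ satisfies~\eqref{eq:ae}. This is all that the lower bound of Theorem~\ref{thm:price} used.

In case (b), choose a compact $\mathcal K\subset\Theta\cap\mathcal D$ of positive volume. By Fubini's theorem, almost surely every $\pi_k$ has finite cost on almost all of $\mathcal K$. Fix $\varepsilon\le\varepsilon_0$ with $\e^{-c/\varepsilon}<\vol\mathcal K$. Theorem~\ref{thm:volume}(1) then gives $\gap(\pi_k)>\varepsilon$.

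Finally, since $K^*\ne0$, the plant $(0,bK^{*\top})$ is stable and lies in $\mathcal D$ for large $b$. The same holds on a neighborhood of it, and almost every plant in that neighborhood is controllable.

\paragraph{Part (2).}
Every gain used has norm at most $\bar K$. By Lemmas~\ref{lem:leak}, \ref{lem:filters}(2) and~\ref{lem:policy}(1), every policy that the algorithm can deploy has finite cost on all of $\Theta(\Lambda,r)$. This proves safety for all realizations.

Almost surely, $\Omega_k=\O(\sqrt{\log k})$. Lemma~\ref{lem:policy}(1) then gives a deterministic $C$ such that, almost surely for all large $k$,
\[
\norm{V_k}\le\bar V_k:=\exp(C\sqrt k/\log k).
\]

We next bound $V_k$ from below. Let $\mathcal F_i$ be generated by $\omega_j,\zeta_j$ for $j\le i$. For $i\ge1$, the input $u_i$ equals $K_ix_i+\sigma_i\zeta_i$ plus an $\mathcal F_{i-1}$-measurable term. Here $\sigma_i\ge(i+1)^{-1/4}$ is deterministic and $\norm{K_i}\le\bar K$. The matrix $K_i$ is $\mathcal F_{i-1}$-measurable, because each block opens with a pause. Given $\mathcal F_{i-1}$, the regressor $\varphi_i$ is thus Gaussian with covariance
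\[
\begin{bmatrix}I&0\\K_i&I\end{bmatrix}\begin{bmatrix}W&0\\0&\sigma_i^2I\end{bmatrix}\begin{bmatrix}I&0\\K_i&I\end{bmatrix}^\top\succeq c(i+1)^{-1/2}I .
\]
A real Gaussian variable $X$ with any mean satisfies $\E\,\e^{-X^2}\le(1+2\operatorname{Var}X)^{-1/2}$. Successive conditioning gives $\E\exp(-y^\top V_ky)\le\e^{-2c'\sqrt k}$ for each unit vector $y$ and all large $k$. Hence
\[
\P\big(y^\top V_ky\le c'\sqrt k\big)\le\e^{-c'\sqrt k}.
\]
The unit sphere has a $(1/\bar V_k)$-net with at most $(3\bar V_k)^{n+p}=\e^{o(\sqrt k)}$ points. A union bound and the Borel--Cantelli lemma give $\lambda_{\min}(V_k)\ge c'\sqrt k-2$ for all large $k$, almost surely.

The least-squares theorem now yields $\hat\theta_k\to\theta_0$. Projection onto $\Theta(\Lambda,r)$ at most doubles the error, so the gains converge to $K^*$. Since $m_N\to\infty$, Lemma~\ref{lem:policy}(2) applies from some random block onward. It improves the upper bound to $\log\norm{V_k}=\O(\log k)$. A second use of the least-squares theorem gives $\norm{\hat\theta_k-\theta_0}^2=\O(k^{-1/2}\log k)$.

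The block containing step $k$ starts at $k-\O(\sqrt k)$, and its length $N$ is of order $\sqrt k/\log k$. By~\eqref{eq:gapbound} and the smoothness of $K^*(\cdot)$, almost surely
\[
\gap(\pi_k)=\O\big(m_N/N+k^{-1/2}\log k\big)\to0 .
\]
If $\Lambda$ is finite, then $m_N=\lceil\log N\rceil$, and the right side is $\O(k^{-1/2}\log^2k)$. \qed

\end{document}
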